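\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode,algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}

\title{Deterministic monotone $k$-submodular maximization beyond $k/(2k-1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A monotone $k$-submodular function on $n$ elements can be maximized deterministically within ratio $k/(2k-1)$ [Oshima 2016], and every larger constant requires exponentially many queries [Chen 2026]. We show that this ratio can nevertheless be exceeded, and we determine by how much. We give a deterministic algorithm, polynomial in $n$ and $k$, with ratio $k/(2k-1)+\Omega(k^{-2}\sqrt{\log n/n})$. For every fixed $k$, the additional term is optimal up to a constant factor, even among randomized algorithms. For fixed $k$ the algorithm also reaches $k/(2k-1)+\varepsilon$ in time $2^{O(\varepsilon^2n)}\mathrm{poly}(n)$, which matches the exponent of the known lower bound. When only queries are counted, we determine the dependence on $k$ as well.
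\end{abstract}

\section{Introduction}
A function $f:2^V\to\R$ is called submodular when $f(A)+f(B)\ge f(A\cap B)+f(A\cup B)$ holds for all $A,B\subseteq V$. For maximizing a nonnegative submodular function given by a value oracle, the best constant ratio is $1/2$. The upper bound is due to Feige, Mirrokni and Vondr\'ak \cite{FMV}. It was attained by a randomized algorithm in \cite{BFNS} and by a deterministic one in \cite{BF}.

In a $k$-submodular function, each selected element also receives a label from $[k]=\{1,\dots,k\}$. The label $0$ means that the element is not selected.

\begin{definition}
A function $f:\{0,1,\dots,k\}^V\to\R$ is $k$-submodular if
\[ f(\bs x)+f(\bs y)\ge f(\bs x\sqcap\bs y)+f(\bs x\sqcup\bs y)\qquad\text{for all }\bs x,\bs y. \]
The operations act coordinatewise by $i\sqcap i=i\sqcup i=i$, $i\sqcap0=0\sqcap i=0$, $i\sqcup0=0\sqcup i=i$, and $i\sqcap j=i\sqcup j=0$ for distinct $i,j\in[k]$.
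\end{definition}

An algorithm has ratio $r$ if, for every nonnegative input, the (expected) value of its output is at least $r$ times the maximum. Ward and \v{Z}ivn\'y \cite{WZ} obtained ratio $1/3$ deterministically. Iwata, Tanigawa and Yoshida \cite{ITY} obtained $1/2$ with randomization. For monotone functions they obtained $\frac{k}{2k-1}$, extending a welfare algorithm of Dobzinski and Schapira \cite{DS}. Oshima \cite{Osh} made the monotone algorithm deterministic with the same ratio. Recently Chen \cite{Chen} proved that ratio $\frac{k}{2k-1}+\varepsilon$ requires at least $\frac\varepsilon2\exp(\varepsilon^2n/8)-1$ queries, where $n=|V|$. Any polynomial-time improvement must therefore vanish as $n$ grows. The bound leaves room for a term of order $\sqrt{\log n/n}$. To our knowledge no earlier algorithm, deterministic or randomized, was known to gain such a term.

In this paper we gain it deterministically. Let $k,n\ge2$, and let $L$ be an integer with $\log_2n\le L\le n$. Our algorithm runs in time $2^{O(L)}k^{O(1)}$ and has ratio
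\[ \frac{k}{2k-1}+\frac{\gamma}{k^2}\sqrt{\frac Ln} \]
for monotone functions, where $\gamma>0$ is an absolute constant (Theorems \ref{thm:ratio} and \ref{thm:time}). We also prove that, for $L\le n/k$, the best ratio with $2^{\Theta(L)}$ queries is
\[ \frac{k}{2k-1}+\Theta\left(\sqrt{\frac{L}{kn}}\right), \]
with absolute constants, whether or not randomization is allowed (Theorems \ref{thm:query} and \ref{thm:hard}). In particular, for each fixed $k$ the optimal deterministic polynomial-time ratio is $\frac{k}{2k-1}+\Theta(\sqrt{\log n/n})$.

Several of our tools are borrowed. We use the potential of \cite{ITY}, the extreme point method of \cite{BF,Osh}, and the combination of $4$-wise independence and expander walks with which Rabani and Shpilka \cite{RS} constructed covering codes. We choose signs online by a potential argument in the manner of Spencer \cite{Spe}. The hard functions of Theorem \ref{thm:hard} are Chen's. Lower-order gains over a tight threshold were studied for constraint satisfaction by H\aa stad and Venkatesh \cite{HV}. The difficulty specific to our problem is that marginal values depend on the labels already chosen, and so they can react to the codeword being followed. Lemma \ref{lem:local} and the coupling in Section \ref{sec:alg} deal with this.

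\section{Preliminary}
Let $V=\{1,\dots,n\}$ and $\supp(\bs x)=\{j:\bs x(j)\ne0\}$. We write $\bs x\preceq\bs y$ if $\bs y$ agrees with $\bs x$ on $\supp(\bs x)$. The function $f$ is monotone if $\bs x\preceq\bs y$ implies $f(\bs x)\le f(\bs y)$. For $j\notin\supp(\bs x)$, let $\bs x_{j,i}$ be $\bs x$ with label $i$ given to $j$, and put
\[ \Delta_{j,i}f(\bs x)=f(\bs x_{j,i})-f(\bs x),\qquad Y_j(\bs x)=\max_{i\in[k]}\Delta_{j,i}f(\bs x). \]
We write $\bs x_{<j}$ for $\bs x$ with the coordinates $j,\dots,n$ set to $0$. The characterization of \cite{WZ} takes the following form for monotone functions.

\begin{theorem}[\cite{WZ}]\label{thm:wz}
A monotone $f$ is $k$-submodular if and only if $\Delta_{j,i}f(\bs x)\ge\Delta_{j,i}f(\bs y)$ whenever $\bs x\preceq\bs y$, $j\notin\supp(\bs y)$ and $i\in[k]$.
\end{theorem}

From now on $f$ is nonnegative, monotone and $k$-submodular. We assume $f(\bs0)=0$, since a ratio for $f-f(\bs0)$ is also valid for $f$. Fix a maximizer $\bs o$ with $\supp(\bs o)=V$, and set
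\[ \kappa=1-\frac1k,\qquad \alpha=\frac1{1+\kappa}=\frac{k}{2k-1}. \]
The $i$-th unit vector of $\R^k$ is $\bs1_i$, and $\|\cdot\|$ is the Euclidean norm.

\section{Existing algorithms}
\subsection{Algorithm framework}
We restate the analysis of \cite{ITY} in terms of a potential. Let $\bs o[\bs s]$ agree with $\bs s$ on $\supp(\bs s)$ and with $\bs o$ elsewhere. Define
\[ \Phi(\bs s)=f(\bs o[\bs s])+\kappa f(\bs s),\qquad
A_l(y,q)=\kappa\langle q,y\rangle-y_l\sum_{i\ne l}q_i\quad(y,q\in\R^k,\ l\in[k]). \]
Then $\Phi(\bs0)=f(\bs o)$, and $f(\bs s)=\alpha\Phi(\bs s)$ if $\supp(\bs s)=V$. The function $A_l$ is linear in $q$.

\begin{lemma}\label{lem:step}
{\rm(a)} If $j\notin\supp(\bs s)$ and $y=(\Delta_{j,i}f(\bs s))_{i\in[k]}$, then for all $i\in[k]$,
\[ \Phi(\bs s_{j,i})-\Phi(\bs s)\ge A_{\bs o(j)}(y,\bs1_i). \]
{\rm(b)} Every $\bs t\in[k]^V$ satisfies $\sum_jY_j(\bs t_{<j})\ge f(\bs o)/2$.
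\end{lemma}
\begin{proof}
Let $l=\bs o(j)$, and let $\bs r$ be $\bs o[\bs s]$ with coordinate $j$ set to $0$. Then
\[ f(\bs o[\bs s])-f(\bs o[\bs s_{j,i}])=\Delta_{j,l}f(\bs r)-\Delta_{j,i}f(\bs r). \]
This is zero if $i=l$. It is at most $y_l$ in any case, because $\bs s\preceq\bs r$ and $f$ is monotone. This proves (a). Summing the same bound along $\bs t$ gives $f(\bs o)-f(\bs t)\le\sum_jY_j(\bs t_{<j})$. The value $f(\bs t)$ is at most the same sum, and (b) follows. \qed
\end{proof}

\subsection{The randomized algorithm and its derandomization}
For $y\in\R_+^k\setminus\{0\}$ let $p_i(y)=y_i^{k-1}/\sum_ly_l^{k-1}$, and let $p(0)=\bs1_1$. The algorithm of \cite{ITY} labels the elements in turn. It draws each label from $p(y)$, where $y$ is the current vector of marginal values. Its analysis (the proof of Theorem 2.4 in the arXiv version) establishes
\begin{equation}\label{eq:ity}
A_l(y,p(y))\ge0\qquad(y\in\R^k_+,\ l\in[k]).
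\end{equation}
This also follows by summing $ky_ly_i^{k-1}\le y_l^k+(k-1)y_i^k$ over $i\ne l$. We use the derandomized algorithm as a subroutine.

\begin{theorem}[\cite{Osh}]\label{thm:osh}
A solution of value at least $\alpha f(\bs o)$ can be found deterministically in polynomial time with $O(n^2k^2)$ queries.
\end{theorem}

Let $G$ be the value of this solution, so that $f(\bs o)/2\le G\le f(\bs o)$. We assume $G>0$, since otherwise every solution is optimal.

Given $\bs s$, we can fix its labels and apply Theorem \ref{thm:osh} to $f-f(\bs s)$ on the remaining elements. We call the result $\hat{\bs s}$ the \emph{completion} of $\bs s$. Since $1-\alpha=\alpha\kappa$,
\begin{equation}\label{eq:complete}
f(\hat{\bs s})\ge f(\bs s)+\alpha\bigl(f(\bs o[\bs s])-f(\bs s)\bigr)=\alpha\Phi(\bs s).
\end{equation}

\section{Deterministic algorithm}
By (\ref{eq:complete}), it suffices to produce a short list of partial solutions, one of which has potential noticeably above $f(\bs o)$. We first show how to bet on the unknown label of a single element. We then list sequences of bets, one of which must win, and finally we play all these sequences together.

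\subsection{Two lemmas}
Define $u\in\R^k$ by $u_l=1$ for $l\le\lfloor k/2\rfloor$ and $u_l=-\lfloor k/2\rfloor/\lceil k/2\rceil$ otherwise. Then $\sum_lu_l=0$ and $1/2\le|u_l|\le1$. A bet on $j$ is a guess $\sigma$ of the sign of $u_{\bs o(j)}$.

\begin{lemma}\label{lem:local}
Let $0<\theta\le1/2$, $\beta=\theta^2/(216k^2)$, $y\in\R_+^k$ and $0\le\lambda\le\beta\max_iy_i$. There are $q^{+1},q^{-1}\in[0,1/k]^k$ and $b\in[-\theta\lambda,\theta\lambda]$ such that
\[ A_l(y,q^\sigma)\ge\sigma(\lambda u_l+b)\qquad(l\in[k],\ \sigma=\pm1). \]
They can be found by linear programming.
\end{lemma}
\begin{proof}
All conditions are linear, so only existence needs proof. If $y=0$, take $q^{\pm1}=0$ and $b=0$. Otherwise scale so that $\max_iy_i=1$, and put $\eta=\theta/k\le1/(2k)\le1/4$.

\smallskip\noindent\emph{Case 1: $y_l\ge1/(1+\eta)$ for all $l$.}
Let $r_l=1/y_l\in[1,1+\eta]$ and $R=\sum_lr_l$. Define
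\[ w_l=1-\frac{(k-1)r_l}{R},\qquad \nu=-\frac1R\sum_lr_lu_l,\qquad d_l=r_l(u_l+\nu). \]
We have $\sum_lw_l=1$ and $\sum_ld_l=0$. Substitution gives
\[ A_l(y,w)=\kappa\Bigl(\sum_iy_i-\frac{k^2}R\Bigr)\ge0,\qquad A_l(y,d)=u_l+k\nu, \]
where the inequality is Cauchy--Schwarz. Since $kr_l/R\in[1-\eta,1+\eta]$, we have $|w_l-1/k|\le\eta\le1/(2k)$. Since $\sum_lr_lu_l=\sum_l(r_l-1)u_l$, we have $|\nu|\le\eta$ and $|d_l|\le(1+\eta)^2\le2$. Also $\lambda\le1/(8k)$. Hence $q^\sigma=w/2+\sigma\lambda d$ and $b=\lambda k\nu$ satisfy all conditions.

\smallskip\noindent\emph{Case 2: some $y_{l_0}<1/(1+\eta)$.}
We find $q\in[0,1/k]^k$ with $A_l(y,q)\ge\beta$ for all $l$. Then $q^{\pm1}=q$ and $b=0$ suffice. For a probability vector $x\in\R^k$, put
\[ m=\langle x,y\rangle,\quad a_i=x_i-\tfrac1k,\quad g_i=(1+a_i)y_i-m,\quad \Gamma=\sum_i\max\{g_i,0\}. \]
Then $\sum_lx_lA_l(y,q)=\langle q,g\rangle$, whose maximum over $[0,1/k]^k$ is $\Gamma/k$. By the minimax theorem, it is enough to prove $\Gamma\ge\theta^2/(216k)$ for every $x$.

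Choose $l_1$ with $y_{l_1}=1$. If $m\le1/4$, then $\Gamma\ge g_{l_1}\ge\kappa-1/4\ge1/4$. So assume $m>1/4$, and let $\delta=\max_i|a_i|$. The number
\[ \pi_i=\frac{x_i}{1+a_i}=1-\frac{\kappa}{1+a_i} \]
lies between $x_i$ and $1/k$. Using $\frac1{1+a}=1-a+\frac{a^2}{1+a}$, $\sum_ia_i=0$ and $a_i\le\kappa$, we get
\begin{equation}\label{eq:dual}
\sum_i\pi_ig_i=m\Bigl(1-\sum_i\pi_i\Bigr)=m\kappa\sum_i\frac{a_i^2}{1+a_i}\ge\frac{\delta^2}{12}.
\end{equation}
Suppose $\delta\ge\eta/4$. By (\ref{eq:dual}), $\Gamma\ge\delta^2/(12(1/k+\delta))$. This bound increases with $\delta$, and $\eta/4\le1/(8k)$. Thus $\Gamma\ge k\eta^2/216=\theta^2/(216k)$.

Suppose $\delta<\eta/4$. Then every $\pi_i$ lies in $[\frac7{8k},\frac9{8k}]$, so (\ref{eq:dual}) gives $\sum_i\max\{-g_i,0\}\le\frac97\Gamma$. Consequently
\[ 3\Gamma\ge g_{l_1}-g_{l_0}\ge1-\delta-\frac{1+\delta}{1+\eta}\ge\frac{\eta}{1+\eta}-2\delta\ge\frac{3\eta}{10}, \]
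and $\Gamma\ge\theta/(10k)$. \qed
\end{proof}

The second lemma follows the construction of \cite{RS}. We prove the form that we need.

\begin{lemma}\label{lem:code}
There is an absolute integer constant $B\ge1$ with the following property. For every integer $L\ge\log_2n$, one can construct in time $2^{O(L)}$ a set $\cC$ of at most $e^{BL}$ tuples $c=(c^1,\dots,c^L)$, $c^h\in\{\pm1\}^n$, such that for any $v^1,\dots,v^L\in\R^n$ some $c\in\cC$ satisfies
\[ \langle c^h,v^h\rangle\ge\tfrac12\|v^h\|\qquad(h=1,\dots,L). \]
\end{lemma}
\begin{proof}
Fix $n$ distinct points of the field with $2^L$ elements. Let $\Omega$ be the set of polynomials of degree at most $3$ over this field. Each polynomial gives a vector $x\in\{\pm1\}^n$ through the first bits of its $n$ values. For a uniformly random polynomial, these signs are uniform and $4$-wise independent. The law of $x$ is symmetric, because adding a suitable constant changes all signs.

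For $X=\langle x,v\rangle$ we therefore have $\E X^2=\|v\|^2$ and $\E X^4\le3\|v\|^4$. The Paley--Zygmund inequality and symmetry give $\Pr[X\ge\|v\|/2]\ge3/32$. So the set $\Omega_h$ of polynomials with $\langle x,v^h\rangle\ge\|v^h\|/2$ has density at least $3/32$.

For every $M$ there is an explicit $8$-regular multigraph on $M^2$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2<8$ \cite[Theorem 8.2]{HLW}. Put this graph on $\Omega$, and take a constant power whose normalized nontrivial eigenvalues are below $3/64$ in absolute value. By the expander mixing lemma, any two sets of density at least $3/64$ are joined by an edge. Let $\cC$ consist of the tuples given by the walks with $L$ vertices. There are $2^{O(L)}$ such walks.

Let $R_1=\Omega_1$, and let $R_{h+1}$ be the set of vertices of $\Omega_{h+1}$ with a neighbor in $R_h$. If $R_h$ has density at least $3/64$, then the vertices with no neighbor in $R_h$ have density below $3/64$. Hence $R_{h+1}$ also has density at least $3/64$. Thus $R_L\ne\emptyset$, which gives the required walk. \qed
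\end{proof}

\subsection{The algorithm}\label{sec:alg}
Fix an integer $L$ with $\log_2n\le L\le n$. Take $\cC$ from Lemma \ref{lem:code}, and set
\[ N=|\cC|,\qquad\theta=\frac1{16(B+1)},\qquad\beta=\frac{\theta^2}{216k^2},\qquad\rho=\frac{G}{4\lceil\sqrt{nL}\rceil}. \]
A \emph{state} $\omega=(\bs t,(\bs s^c)_{c\in\cC})$ consists of a \emph{guide} $\bs t$ and one partial solution $\bs s^c\preceq\bs t$ for each codeword. After $j$ iterations we hold an explicit distribution $\cD_j$ on states with $\supp(\bs t)=\{1,\dots,j\}$. In iteration $j$, the \emph{child} $(\omega,i,T)$, for $i\in[k]$ and $T\subseteq\cC$, is obtained by giving label $i$ to $j$ in $\bs t$ and in every $\bs s^c$ with $c\in T$. The other $\bs s^c$ leave $j$ to their completion. Each child is again a state.

\begin{algorithm}[ht]
\caption{Deterministic algorithm with parameter $L$}\label{alg}
\begin{algorithmic}[1]
\State Let $\cD_0$ be concentrated on the all-zero state.
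\State $h\gets1$; \ $I_1,\dots,I_L\gets\emptyset$; \ $P_c\gets1$ for $c\in\cC$.
\For{$j=1,\dots,n$, as long as $h\le L$,}
\State For each $\omega\in\supp(\cD_{j-1})$ and $c\in\cC$, let $y_{\omega,c}=(\Delta_{j,i}f(\bs s^c))_{i\in[k]}$. Apply Lemma \ref{lem:local} to $y_{\omega,c}$ with $\lambda=\beta Y_j(\bs t)$, obtaining $q^{\pm1}_{\omega,c}$ and $b_{\omega,c}$.\label{ln:local}
\State $\tau_j\gets\E_{\cD_{j-1}}[Y_j(\bs t)]$; \ $\bar b_{j,c}\gets\E_{\cD_{j-1}}[b_{\omega,c}]$ for $c\in\cC$; \ $I_h\gets I_h\cup\{j\}$.
\State Choose $\zeta_j\in\{\pm1\}$ with $\zeta_j\sum_cP_c\,c^h_j\,\bar b_{j,c}\ge0$.\label{ln:sign}
\State $\sigma_{j,c}\gets\zeta_jc^h_j$ and $q_{\omega,c}\gets q^{\sigma_{j,c}}_{\omega,c}$ for all $\omega,c$.
\State Let $\cD_j$ be an extreme point $\mu\ge0$ of (\ref{eq:lp1}) and (\ref{eq:lp2}).
\If{$\sum_{i\in I_h}\tau_i^2\ge\rho^2$}
\State Call $j$ \emph{closing}, and set $h\gets h+1$.
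\Else
\State $\xi_{j,c}\gets\sigma_{j,c}\bar b_{j,c}/(2\theta\beta\rho)$ and $P_c\gets(1-\xi_{j,c})P_c$ for $c\in\cC$.
\EndIf
\EndFor
\State \Return the best completion $\hat{\bs s}^c$, over all $c\in\cC$ and all states in the support of the last distribution.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} uses the following linear system in iteration $j$. Call a child $(\omega,i,T)$ \emph{allowed} if $\omega\in\supp(\cD_{j-1})$ and $T=\{c:k\,q_{\omega,c}(i)\ge U\}$ for some $U\in(0,1]$. Each state has at most $k(N+1)$ allowed children. The system has one nonnegative variable for each allowed child:
\begin{align}
\sum_{i,T}\mu(\omega,i,T)&=\cD_{j-1}(\omega)&&(\omega\in\supp(\cD_{j-1})),\label{eq:lp1}\\
\sum_{\omega,i,\,T\ni c}\mu(\omega,i,T)A_l(y_{\omega,c},\bs1_i)&=\E_{\cD_{j-1}}[A_l(y_{\omega,c},q_{\omega,c})]&&(c\in\cC,\ l\in[k]).\label{eq:lp2}
\end{align}
To see that it is feasible, draw $\omega\sim\cD_{j-1}$, and draw $i\in[k]$ and $U\in(0,1]$ uniformly and independently. Given $\omega$, the solution $\bs s^c$ receives label $i$ with probability $q_{\omega,c}(i)$, because $q_{\omega,c}(i)\le1/k$. By linearity of $A_l$, the law of this child is a solution. The feasible region is bounded, so it has an extreme point.

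Line \ref{ln:local} is valid because $\bs s^c\preceq\bs t$ implies $Y_j(\bs t)\le Y_j(\bs s^c)$. This is the purpose of the guide: it lets all codewords bet the same amount $\beta\tau_j$ on $j$, although they see different marginal values. Only the offsets $\bar b_{j,c}$ still depend on $c$. The common sign $\zeta_j$ keeps their sums under control. It does not harm the code, since Lemma \ref{lem:code} holds for arbitrary vectors.

\begin{theorem}\label{thm:ratio}
There is an absolute constant $\gamma>0$ such that the output $\bs z$ of Algorithm \ref{alg} satisfies
\[ f(\bs z)\ge\left(\frac{k}{2k-1}+\frac{\gamma}{k^2}\sqrt{\frac Ln}\right)f(\bs o). \]
\end{theorem}
\begin{proof}
Let $J$ be the last iteration. Fix $c\in\cC$ and $j\le J$. By Lemma \ref{lem:step}(a), (\ref{eq:lp1}), equation (\ref{eq:lp2}) with $l=\bs o(j)$, and Lemma \ref{lem:local},
\begin{align*}
\E_{\cD_j}[\Phi(\bs s^c)]-\E_{\cD_{j-1}}[\Phi(\bs s^c)]&\ge\E_{\cD_{j-1}}[A_{\bs o(j)}(y_{\omega,c},q_{\omega,c})]\\
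&\ge\sigma_{j,c}\bigl(\beta\tau_ju_{\bs o(j)}+\bar b_{j,c}\bigr).
\end{align*}
Summation gives
\begin{equation}\label{eq:sum}
\E_{\cD_J}[\Phi(\bs s^c)]\ge f(\bs o)+\beta\sum_{j\le J}\sigma_{j,c}\tau_ju_{\bs o(j)}+\sum_{j\le J}\sigma_{j,c}\bar b_{j,c}.
\end{equation}
We compare both sums with
\[ S=\sum_{h=1}^L\Bigl(\sum_{j\in I_h}\tau_j^2\Bigr)^{1/2}. \]
Let $K$ be the set of closing indices, and let $K'=\{1,\dots,J\}\setminus K$. Each block $I_h$ contains at most one closing index, and the sum of $\tau_j^2$ over its other indices is below $\rho^2$. Thus
\begin{equation}\label{eq:blocks}
\sum_{j\in K}\tau_j\le S,\qquad\sum_{j\in K'}\tau_j^2\le L\rho^2.
\end{equation}

\smallskip\noindent\emph{Step 1: $S\ge L\rho$.}
This is immediate if $|K|=L$. Otherwise $J=n$. By (\ref{eq:lp1}), the law of $\bs t_{<j}$ under $\cD_n$ equals the law of the guide under $\cD_{j-1}$. Lemma \ref{lem:step}(b) then yields $\sum_j\tau_j\ge G/2$. By (\ref{eq:blocks}) and Cauchy--Schwarz, $\sum_{j\in K'}\tau_j\le\rho\sqrt{nL}\le G/4$. Therefore
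\[ S\ge\sum_{j\in K}\tau_j\ge G/4\ge L\rho, \]
where the last inequality uses $L\le n$.

\smallskip\noindent\emph{Step 2: the offsets cost little for every $c$.}
We have $|\bar b_{j,c}|\le\theta\beta\tau_j$. For $j\in K'$ this gives $|\xi_{j,c}|\le\tau_j/(2\rho)\le1/2$, so every $P_c$ stays positive. By line \ref{ln:sign}, $\sum_cP_c$ never increases. Hence $\prod_{j\in K'}(1-\xi_{j,c})\le N\le e^{BL}$ for each $c$. As $\ln(1-\xi)\ge-\xi-\xi^2$ for $|\xi|\le1/2$, we obtain from (\ref{eq:blocks}) that
\[ \sum_{j\in K'}\xi_{j,c}\ge-BL-\sum_{j\in K'}\xi_{j,c}^2\ge-\Bigl(B+\frac14\Bigr)L. \]
Adding the closing indices and using Step 1, we get
\begin{equation}\label{eq:noise}
\sum_{j\le J}\sigma_{j,c}\bar b_{j,c}\ge-\Bigl(2B+\frac12\Bigr)\theta\beta L\rho-\theta\beta S\ge-(2B+2)\theta\beta S=-\frac{\beta S}8.
\end{equation}

\smallskip\noindent\emph{Step 3: the bets win for some $c$.}
Define $v^h\in\R^n$ by $v^h_j=\zeta_j\tau_ju_{\bs o(j)}$ for $j\in I_h$, and $v^h_j=0$ otherwise. These vectors do not depend on $c$. By Lemma \ref{lem:code} and $|u_l|\ge1/2$, some $c\in\cC$ satisfies
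\begin{equation}\label{eq:signal}
\sum_{j\le J}\sigma_{j,c}\tau_ju_{\bs o(j)}=\sum_h\langle c^h,v^h\rangle\ge\frac12\sum_h\|v^h\|\ge\frac S4.
\end{equation}

For this $c$, inequalities (\ref{eq:sum}), (\ref{eq:noise}) and (\ref{eq:signal}) show that some state in $\supp(\cD_J)$ has $\Phi(\bs s^c)\ge f(\bs o)+\beta S/8$. Moreover $\rho\ge f(\bs o)/(16\sqrt{nL})$. By (\ref{eq:complete}), Step 1 and $\alpha\ge1/2$,
\[ f(\bs z)\ge\alpha f(\bs o)+\frac{\beta}{256}\sqrt{\frac Ln}\,f(\bs o). \]
The theorem follows with $\gamma=\theta^2/(216\cdot256)$. \qed
\end{proof}

We next bound the cost. As usual, time bounds omit a polynomial factor in the encoding length of the oracle values.

\begin{theorem}\label{thm:time}
Algorithm \ref{alg} runs in time $2^{O(L)}k^{O(1)}$. For $L=O(\log n)$ this is polynomial in $n$ and $k$.
\end{theorem}
\begin{proof}
The system (\ref{eq:lp1}), (\ref{eq:lp2}) has $|\supp(\cD_{j-1})|+kN$ equations, so an extreme point has at most this many nonzero coordinates. Hence $|\supp(\cD_j)|\le1+jkN$. The number and dimensions of the linear programs, the number of queries and the number of completions are therefore polynomial in $n$, $k$ and $N$. Both $n$ and $N$ are $2^{O(L)}$.

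It remains to bound the encoding lengths. The programs of line \ref{ln:local} do not involve the probabilities. The matrix of (\ref{eq:lp1}), (\ref{eq:lp2}) does not involve them either, and the right-hand side is linear in them. Thus $\cD_j$ is obtained from $\cD_{j-1}$ by multiplying by a rational matrix whose encoding length has a polynomial bound independent of $j$. The length of a common denominator consequently grows only additively from one iteration to the next. It follows that $\tau_j$, $\bar b_{j,c}$ and $P_c$ also have polynomial length. \qed
\end{proof}

\begin{corollary}
For fixed $k$ and any $0<\varepsilon\le1-\alpha$, ratio $\frac{k}{2k-1}+\varepsilon$ can be attained deterministically in time $2^{O(\varepsilon^2n)}\mathrm{poly}(n)$.
\end{corollary}
\begin{proof}
Take $L=\lceil\max\{\log_2n,\ k^4\varepsilon^2n/\gamma^2\}\rceil$. If $L\le n$, use Algorithm \ref{alg}. Otherwise $\varepsilon>\gamma/k^2$, and exhaustive search meets the time bound. \qed
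\end{proof}

\section{The optimal ratio for a given number of queries}
We now find the exact order of the additional term, including its dependence on $k$. In this section $L$ is an integer with $\log_2n\le L\le n/k$, and
\[ \delta=\sqrt{L/(kn)}\in[1/n,\,1/k]. \]
The following lemma shows that $p(y)$ can be tilted cheaply in favor of any label.

\begin{lemma}\label{lem:tilt}
Let $y\in\R^k_+$, $Y=\max_iy_i$, $p=p(y)$ and $l\in[k]$. There is a probability vector $p'$, supported within the support of $p$, such that
\[ A_l(y,p')\ge\frac{\delta Y}{16},\qquad\sum_{i:\,p_i>0}\frac{(p'_i)^2}{p_i}\le1+21k\delta^2. \]
\end{lemma}
\begin{proof}
If $Y=0$, take $p'=p$. Otherwise let $m=(\frac1k\sum_iy_i^{k-1})^{1/(k-1)}$. Then $m\ge Y/2$ because $k\le2^{k-1}$, and $\langle p,y\rangle\ge m$ by the power mean inequality.

If $y_l<(1-\frac3{2k})m$, then $A_l(y,p)\ge\kappa m-y_l\ge m/(2k)\ge\delta Y/4$, and we again take $p'=p$.

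Otherwise $y_l\ge Y/8$ and $p_l\ge\frac1k(1-\frac3{2k})^{k-1}\ge e^{-3}/k\ge1/(21k)$. Take $p'=(1-\delta)p+\delta\bs1_l$. By (\ref{eq:ity}), $A_l(y,p')\ge\delta\kappa y_l\ge\delta Y/16$. The sum in the statement equals $1+\delta^2(1/p_l-1)$. \qed
\end{proof}

\begin{theorem}\label{thm:query}
Ratio $\frac{k}{2k-1}+\frac1{512}\sqrt{L/(kn)}$ is attained by a randomized algorithm in time $2^{O(L)}$. It is also attained by a deterministic algorithm with $2^{O(L)}$ queries, if computation between queries is unrestricted.
\end{theorem}
\begin{proof}
A \emph{table} assigns a vector $y(h)\in\R_+^k$ to every word $h$ over $[k]$ of length less than $n$. We identify $\bs s_{<j}$ with a word. A table is \emph{admissible} if every $\bs s\in[k]^n$ satisfies
\[ \sum_j\max_iy_i(\bs s_{<j})\ge G/2,\qquad\sum_jy_{\bs s(j)}(\bs s_{<j})\le2G. \]
The \emph{true} table, formed by the marginal values of $f$, is admissible by Lemma \ref{lem:step}(b) and $G\le f(\bs o)\le2G$. We say that $\bs s$ \emph{covers} $\bs w\in[k]^n$ if
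\[ Z(\bs s,\bs w):=\sum_jA_{\bs w(j)}\bigl(y(\bs s_{<j}),\bs1_{\bs s(j)}\bigr)\ge\delta G/64. \]
If $\bs s$ covers $\bs o$ in the true table, then Lemma \ref{lem:step}(a) gives $f(\bs s)=\alpha\Phi(\bs s)\ge(\alpha+\delta/256)f(\bs o)$.

Fix an admissible table and $\bs w$. Let $\mathbb P$ be the law of $\bs s$ when $\bs s(j)$ is drawn from $p(y(\bs s_{<j}))$. Let $\mathbb Q$ be the law when the vector $p'$ of Lemma \ref{lem:tilt}, with $l=\bs w(j)$, is used instead. Then $\E_{\mathbb Q}Z\ge\delta G/32$, while $Z\le2G$ always. So $\mathbb Q[\bs s\text{ covers }\bs w]\ge\delta/128$. Conditioning on one coordinate at a time gives
\[ \E_{\mathbb P}\bigl[(d\mathbb Q/d\mathbb P)^2\bigr]\le(1+21k\delta^2)^n\le e^{21L}. \]
By Cauchy--Schwarz,
\begin{equation}\label{eq:cover}
\mathbb P[\bs s\text{ covers }\bs w]\ge\varphi:=(\delta/128)^2e^{-21L}=2^{-O(L)}.
\end{equation}
The randomized algorithm draws $\lceil1/\varphi\rceil$ samples from $\mathbb P$ for the true table. It returns the best among these and the solution of Theorem \ref{thm:osh}. Some sample covers $\bs o$ with probability at least $1/2$, which proves the first claim.

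For the second claim, fix a word $h$, and consider the admissible tables that agree with the true table on all proper prefixes of $h$. Let $W(\bs w,h)$ be the infimum, over these tables, of the probability that the random continuation of $h$ by the rule $p$ covers $\bs w$. This number is determined by $G$ and the vectors seen on the way to $h$. It is at least $\varphi$ for the empty word, by (\ref{eq:cover}). For a word of length $n$, it is the indicator of covering $\bs w$ in the true table. For shorter words we have
\begin{equation}\label{eq:paste}
W(\bs w,h)\le\sum_ip_i(y(h))\,W(\bs w,hi),
\end{equation}
where $y(h)$ is the true vector. Indeed, choose a nearly minimizing table for each $hi$. Use it on the words beginning with $hi$, and use the true table elsewhere. Admissibility is a condition on individual paths, so the resulting table is admissible, and (\ref{eq:paste}) follows.

Maintain the set $O\subseteq[k]^n$ of vectors not yet covered. In one pass, build a word letter by letter so that $\sum_{\bs w\in O}W(\bs w,h)$ never decreases. This is possible by (\ref{eq:paste}) and takes $O(nk)$ queries. The resulting word covers at least a $\varphi$-fraction of $O$. After $\lceil n\ln k/\varphi\rceil+1$ passes, $O$ is empty. One of the words then covers $\bs o$, and we return the best word. As $k\le n\le2^L$, the number of queries is $2^{O(L)}$. \qed
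\end{proof}

For the matching bound we follow Chen \cite{Chen}, with Bernstein's inequality in place of Hoeffding's. We include a short verification of the construction.

\begin{theorem}\label{thm:hard}
Every randomized algorithm that makes at most $2^L$ queries has ratio at most $\frac{k}{2k-1}+12\sqrt{L/(kn)}$.
\end{theorem}
\begin{proof}
Put $\eta=4\delta$. The claim is trivial unless $\eta\le1/4$. For $a,b\ge0$ with $s=a+b\le1$, let $m=\min\{s,(b+\eta)/\kappa\}$ and
\[ F(a,b)=\int_0^m(1-r)^\kappa\,dr+(s-m)(1-m)^\kappa. \]
Up to scaling, this is the function used in \cite{Chen}. It is continuous, and for $s<1$ it has the continuous nonnegative partial derivatives
\[ F_a=(1-m)^\kappa,\qquad F_b=(1-s)(1-m)^{\kappa-1}. \]
Both are nonincreasing in each variable. The only case that needs a calculation is $m<s$, where $F_{bb}=(1-m)^{\kappa-2}\bigl(\frac{1-s}{k-1}-(1-m)\bigr)\le0$.

For $\bs w\in[k]^n$ define $f_{\bs w}(\bs x)=F(a,b)$, where $an$ and $bn$ count the elements of $\supp(\bs x)$ on which $\bs x$ agrees and disagrees with $\bs w$. This function is monotone, and it is $k$-submodular by Theorem \ref{thm:wz}. Its maximum is at least $F(1,0)\ge(1-\eta/\kappa)^\kappa\ge1-2\eta$. Call $\bs x$ \emph{typical} if $a\le s/k+\eta$. In that case $m=s$, so $f_{\bs w}(\bs x)$ equals $g(\bs x):=\int_0^s(1-r)^\kappa dr\le\alpha$, which does not depend on $\bs w$.

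Choose $\bs w$ uniformly. For fixed $\bs x$, the count $an$ is binomial with mean $sn/k$ and variance at most $n/k$. Since $\eta\le4/k$, Bernstein's inequality bounds the probability that $\bs x$ is not typical by
\[ \exp\Bigl(-\frac{\eta^2n}{2(1/k+\eta/3)}\Bigr)\le e^{-3L}. \]
Fix the random bits of the algorithm and run it on $g$. Its queries and output are all typical, except with probability at most $(2^L+1)e^{-3L}\le2^{-L}\le1/n$. When they are all typical, the run on $f_{\bs w}$ is identical and returns a value at most $\alpha$. Averaging over $\bs w$ and the random bits, the ratio is at most
\[ \frac{\alpha}{1-2\eta}+\frac1n\le\alpha+\frac83\eta+\delta\le\alpha+12\delta, \]
where we used $\alpha\le2/3$. \qed
\end{proof}

\section{Conclusion}
For each fixed $k\ge2$, the best polynomial-time ratio for monotone $k$-submodular maximization is $\frac{k}{2k-1}+\Theta(\sqrt{\log n/n})$, and a deterministic algorithm attains it. We have not tried to optimize the constants or the degree of the polynomial. In particular, Algorithm \ref{alg} is much slower than the algorithm of \cite{Osh}.

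One gap remains when $k$ grows with $n$. The gain of Algorithm \ref{alg} carries the factor $k^{-2}$, whereas the optimal factor is $k^{-1/2}$. Theorem \ref{thm:query} reaches the optimal factor with either randomization or unrestricted computation. We do not know whether it can be reached in deterministic polynomial time.

\end{document}
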